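# A Direct Proof of the Correctness Criterion for Contract-Based Decomposition under Arbitrary Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter gives a direct proof of the theorem of Kanno, Hoshino, and Hatanaka on decomposing a conjunction of local temporal logic formulas into assume-guarantee contracts. The setting is a finite network whose behaviors form a product set and whose local formulas are satisfiable. When each agent's formula implies all assumptions made about that agent, the theorem states that every partition into connected coalitions is correct if and only if no two disjoint coalitions can each violate an assumption of the other. The original proof first characterizes a fixed partition by the acyclicity of an auxiliary graph and then contracts cycles of that graph. We replace both stages by one merging step, applied to an incorrect partition with the fewest coalitions. A shortened proof of the fixed-partition characterization is also given.

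## I. INTRODUCTION

Requirements on a networked system are often written in signal temporal logic (STL) [1], with one formula for each agent. To keep synthesis tractable, the agents are grouped into coalitions, and each coalition receives an *assume-guarantee contract* [2]. The coalition must satisfy the formulas of its members as long as its neighbors behave as assumed. Such contracts need not enforce the global requirement, because several coalitions may fail together, each excused by the failure of another.

One way to exclude this circularity is to make guarantees outlast assumptions, as in Abadi and Lamport [3] and Saoud et al. [4]. Another is to require an acyclic interconnection, a case treated by Liu et al. [5] and, through topological orderings, by Sharf et al. [6]. Acyclicity, however, can be lost when the agents are regrouped.

Kanno et al. [7] determined when a decomposition is correct under every grouping [7, Theorem 2]. Their proof, the only one known to us, has two stages. The first characterizes correctness for a fixed partition through a graph on its coalitions [7, Theorem 1]. This requires tracing violations backward until a cycle closes and, conversely, building a violating behavior from an arbitrary cycle. The second stage contracts a cycle of that graph to one of length two.

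In this letter, we prove their theorem without either stage, under the same hypotheses: a product universe, satisfiable local formulas, and assumptions implied by those formulas. The key observation is that a counterexample to correctness survives the merging of two adjacent coalitions whenever it violates the assumption of their union. In an incorrect partition with the fewest coalitions no such merge is possible, so a violation traced back twice must return to the coalition where it started.

First, we reduce correctness to the absence of counterexamples. Next, we reprove the fixed-partition theorem, where the ideas are those of [7] and the gain is only in length. Then we give the direct proof for arbitrary partitions, which does not use the fixed-partition theorem. Finally, an example illustrates the merging step. No result of [7] is assumed.

## II. PRELIMINARIES

The definitions in this section and the next follow [7].

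### A. Agents, Coalitions, and Partitions

Each agent $i\in\mathcal I:=\{1,\dots,N\}$ has a set $\mathbb M_i$ of behaviors. A behavior of the network is an element $w=(w_1,\dots,w_N)$ of $\mathbb M:=\prod_{i\in\mathcal I}\mathbb M_i$.

The coupling is a directed graph $G=(\mathcal I,E)$. Loops have no effect on the contracts below, so we discard them. A *coalition* is a nonempty set $C\subseteq\mathcal I$ whose induced subgraph is weakly connected. A *partition* is a family of pairwise disjoint coalitions covering $\mathcal I$, and $P_1$ denotes the partition into singletons.

An edge $(j,i)\in E$ *enters* $C$ if $i\in C$ and $j\notin C$. The tails $j$ of these edges form the set $\mathcal N_C$ of neighbors of $C$.

### B. Assume-Guarantee Contracts

A contract [2] consists of an assumption $\mathcal A\subseteq\mathbb M$ and a guarantee $\mathcal G\subseteq\mathbb M$. It is *saturated* if $\mathbb M\setminus\mathcal A\subseteq\mathcal G$.

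**Definition 1** (Refinement and composition [2]). For saturated contracts, $(\mathcal A',\mathcal G')\preceq(\mathcal A,\mathcal G)$ means that $\mathcal A'\supseteq\mathcal A$ and $\mathcal G'\subseteq\mathcal G$. Finitely many saturated contracts compose to

$$
\bigotimes_l(\mathcal A_l,\mathcal G_l):=\Big(\big(\textstyle\bigcap_l\mathcal A_l\big)\cup\big(\mathbb M\setminus\bigcap_l\mathcal G_l\big),\ \bigcap_l\mathcal G_l\Big). \tag{1}
$$

## III. PROBLEM FORMULATION

Let $S_i\subseteq\mathbb M_i$ be the set of behaviors satisfying the local formula of agent $i$. The global specification is $S:=\prod_{i\in\mathcal I}S_i$. We assume throughout that every $S_i$ is nonempty, and use no other property of the formulas or the dynamics. For each edge $(j,i)$, agent $i$ assumes that $w_j$ lies in a given set $W_j^i$, which need not be contained in $\mathbb M_j$.

**Definition 2** (Contract of a coalition [7]). For $j\in\mathcal N_C$, let $W_j^C$ be the intersection of the sets $W_j^i$ over the edges $(j,i)$ entering $C$. The contract of $C$ is $(\mathcal A_C,\hat{\mathcal G}_C)$, where

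$$
\begin{aligned}
\mathcal A_C&:=\{w\in\mathbb M\mid w_j\in W_j^C\ \ \forall j\in\mathcal N_C\},\\
\mathcal G_C&:=\{w\in\mathbb M\mid w_i\in S_i\ \ \forall i\in C\},\\
\hat{\mathcal G}_C&:=\mathcal G_C\cup(\mathbb M\setminus\mathcal A_C).
\end{aligned}
$$

A behavior *meets* this contract if it lies in $\hat{\mathcal G}_C$.

**Definition 3** (Correctness [7]). A partition $P$ is *correct* if

$$
\bigotimes_{C\in P}(\mathcal A_C,\hat{\mathcal G}_C)\preceq(\mathbb M,S). \tag{2}
$$

**Problem 1.** In terms of $G$ and the sets $\mathbb M_i$, $S_i$, and $W_j^i$, determine when a given partition is correct and when all partitions are correct.

## IV. CORRECTNESS OF THE DECOMPOSITION

We say that $w$ *breaks* the edge $(j,i)$ if $w_j\notin W_j^i$, and that the edge is *breakable* if $\mathbb M_j\not\subseteq W_j^i$. By Definition 2, $w\notin\mathcal A_C$ exactly when $w$ breaks an edge entering $C$. In that case $C$ is *excused*, and its contract is met whatever its members do.

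A *counterexample* for $P$ is a behavior that meets the contracts of all coalitions of $P$ and excuses at least one of them. We need two immediate consequences of the definitions, both of which also occur within the proofs in [7].

**Lemma 1.** *Let $P$ be a partition.*

*(a) $P$ is correct if and only if it has no counterexample.*

*(b) If a counterexample for $P$ breaks an edge $(j,i)$ with $S_j\subseteq W_j^i$, then it excuses the coalition of $P$ containing $j$.*

*Proof.* (a) Put $\mathcal A:=\bigcap_{C\in P}\mathcal A_C$ and $\mathcal H:=\bigcap_{C\in P}\hat{\mathcal G}_C$. By (1), the refinement (2) consists of $\mathcal H\subseteq\mathcal A$ and $\mathcal H\subseteq S$. The first inclusion says that there is no counterexample. It implies the second, since $\mathcal H\cap\mathcal A\subseteq\bigcap_{C\in P}\mathcal G_C=S$.

(b) Since $w_j\notin S_j$, the contract of that coalition can be met only by excusing it. ∎

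For a partition $P$, let $\Gamma_P$ be the directed graph on $P$ with an arc $D\to C$, for $D\neq C$, whenever a breakable edge runs from $D$ to $C$. Equivalently, as in [7], some $j\in D\cap\mathcal N_C$ has $\mathbb M_j\not\subseteq W_j^C$.

**Theorem 1** ([7, Theorem 1]). *A partition $P$ is correct if and only if $\Gamma_P$ is acyclic and*

$$
S_j\subseteq W_j^C\qquad\forall C\in P,\ \forall j\in\mathcal N_C. \tag{3}
$$

*Proof.* Suppose that both conditions hold and that a counterexample exists. Take the first excused coalition in a topological order of $\Gamma_P$. A broken edge enters it from an earlier coalition, which is excused by (3) and Lemma 1(b). This is a contradiction.

Conversely, let $P$ be correct. Every $w\in S$ meets all contracts, so $S\subseteq\mathcal A_C$ for each $C\in P$. Projecting the nonempty product $S$ onto coordinate $j$ gives (3). If $\Gamma_P$ had a simple cycle, choose a breakable edge for each of its arcs. The tails of these edges lie in distinct coalitions of the cycle, so we can alter any $w\in S$ at these tails to break all the chosen edges. The coalitions on the cycle are then excused and the others are untouched, which gives a counterexample. ∎

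We now turn to the main theorem. Its proof uses only Lemma 1.

**Theorem 2** ([7, Theorem 2]). *Suppose that $S_j\subseteq W_j^i$ for all $(j,i)\in E$. Then every partition is correct if and only if there are no breakable edges $(j_1,i_1)$, $(j_2,i_2)$ and disjoint coalitions $C$, $D$ with*

$$
\{i_1,j_2\}\subseteq C,\qquad\{j_1,i_2\}\subseteq D. \tag{4}
$$

*Proof.* Given (4), complete $\{C,D\}$ to a partition by singletons. Since $j_1\ne j_2$, we can alter any $w\in S$ at $j_1$ and $j_2$ to break both edges. Then $C$ and $D$ are excused and the other coalitions are untouched, so this partition has a counterexample.

Conversely, let $P$ be an incorrect partition with the fewest coalitions, and let $w$ be a counterexample for it. Then $w$ breaks an edge $(j_1,i_1)$ entering some $C\in P$ from another coalition $D\in P$. By Lemma 1(b), it also breaks an edge $(j_2,i_2)$ entering $D$.

The set $C\cup D$ is a coalition, because $(j_1,i_1)$ joins its two parts. If $j_2\notin C$, then $(j_2,i_2)$ enters $C\cup D$, so $w$ excuses $C\cup D$. Merging $C$ and $D$ changes no other contract, so $w$ would be a counterexample for a partition with fewer coalitions. Hence $j_2\in C$, and (4) holds. ∎

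This is the full statement of [7, Theorem 2]. Its hypothesis is (3) for $P_1$, and the breakable edges are the arcs of $\Gamma_{P_1}$.

The behavior built in the first paragraph is the two-coalition case of a construction in [7]. Merging also appears there, as a way to shorten a cycle already supplied by the fixed-partition theorem. The difference here is that the merge is applied to the counterexample itself. This removes the fixed-partition theorem, the graph $\Gamma_P$, and the search for a cycle from the argument.

Neither proof uses the additional standing hypothesis $S_i\neq\mathbb M_i$ of [7]. Its role is to make (2) equivalent to the single inclusion $\mathcal H\subseteq S$, by the following argument from [7, Lemma 1]. If $\mathcal H\subseteq S$ and some $w\in\mathcal H$ excused a coalition $C$, then moving one coordinate $i\in C$ out of $S_i$ would give an element of $\mathcal H\setminus S$. Under that hypothesis, both theorems therefore also characterize when the contracts enforce the global formula on $\mathbb M$.

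## V. EXAMPLE

Consider the ring $1\to2\to3\to1$ with $\mathbb M_i=\{0,1\}$, $S_i=\{1\}$, and $W_j^i=\{1\}$ on every edge. The behavior $w=(0,0,0)$ breaks all three edges and is a counterexample for $P_1$.

Starting from $C=\{1\}$, the two steps in the proof of Theorem 2 find the edge $(3,1)$ from $D=\{3\}$ and then the edge $(2,3)$. Since $2\notin C$, the behavior $w$ remains a counterexample for $\{\{1,3\},\{2\}\}$. Starting again from $C=\{1,3\}$, they find $(2,3)$ from $D=\{2\}$ and then $(1,2)$. Now $1\in C$, and (4) holds.

If $W_3^1$ is relaxed to $\{0,1\}$, then $\Gamma_{P_1}$ becomes a path and $P_1$ is correct by Theorem 1. The edges $(2,3)$ and $(1,2)$ remain breakable, however, so $\{\{1,3\},\{2\}\}$ is still incorrect.

## VI. CONCLUSION

We proved the criterion of Kanno, Hoshino, and Hatanaka for correctness under arbitrary partitions directly from the definitions, with no added hypothesis. When the local formulas imply the assumptions, an incorrect partition with the fewest coalitions already contains two coalitions that violate each other's assumptions. The fixed-partition criterion, for which we also gave a short proof, is thus not needed to establish it.
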